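# Local Search for Capacitated k-Median with (1+ε)k Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric $k$-median problem with arbitrary hard capacities and unit demands. For every fixed $\epsilon\in(0,1/2]$ we give a randomized polynomial time algorithm that respects all capacities, opens at most $(1+\epsilon)k$ facilities, and has expected cost $O(\sqrt{\log(1/\epsilon)})$ times the optimum with $k$ facilities. The best published ratio was $O(\epsilon^{-5})$, and $O(\log(1/\epsilon))$ for uniform capacities. A simpler algorithm achieves $O(\log(1/\epsilon))$ for arbitrary capacities, in polynomial time independent of $\epsilon$. We also consider facility location where several copies of a facility may be opened. The neighborhood introduced for this problem by Arya et al. was known to have a locality gap between 3 and 4. We show that the gap is exactly 3.

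**Key words.** local search, approximation algorithm, capacitated $k$-median, facility location

## 1. Introduction.

In the *capacitated $k$-median* problem we open at most $k$ facilities and assign the clients to them, so that no facility exceeds its capacity and the total distance is minimum. Arya et al. [3] showed that local search handles each of the two constraints separately. Without capacities, swapping $p$ facilities at a time has a locality gap of $3+2/p$. When opening costs replace the bound $k$ and a facility may be opened many times (the $\infty$-CFL problem), opening copies of one facility and dropping many others has a locality gap of at most 4. They asked for the exact value of this gap, and for similar operations for other variants. The approximability of the uncapacitated problems has since been determined [10, 15]. Much less is known when both constraints are present.

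For arbitrary capacities, the best published ratio with exactly $k$ facilities is $O(\log k)$, obtained by embedding the metric in a tree [2, 9]. Most work therefore relaxes either the capacities [7, 8] or the number of facilities. For uniform capacities, Korupolu, Plaxton, and Rajaraman [11] analyzed local search with $O(k)$ facilities, and Li [12] obtained the ratio $\exp(O(\epsilon^{-2}))$ with $(1+\epsilon)k$ facilities. For arbitrary capacities and $(1+\epsilon)k$ facilities, Li [13] obtained $O(\epsilon^{-2}\log(1/\epsilon))$ when a facility may be opened more than once, and Dai and Li [7] obtained $O(\epsilon^{-5})$ when it may not. Cheng, Mo, and Ding [6] gave ratios independent of $\epsilon$ in bounded doubling dimension, and the ratio $7+2\ln(1/\epsilon)$ for uniform hard capacities in general metrics.

**Our results.** All results are for general metrics and unit demands.

1. For $k$-median with arbitrary hard capacities, we open at most $(1+\epsilon)k$ facilities at expected cost $O(\sqrt{\log(1/\epsilon)})$ times the optimum. The running time is $N^{\mathrm{poly}(1/\epsilon)}$ on inputs of size $N$ (Theorem 4.4). As $\epsilon\to0$, this also improves the bound of [6] for uniform capacities.
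2. For the same problem we obtain the expected ratio $O(\log(1/\epsilon))$ in time $N^{O(1)}$, independent of $\epsilon$ (Theorem 3.4). Taking $\epsilon=1/(k+1)$ recovers the $O(\log k)$ ratio with $k$ facilities.
3. For $\infty$-CFL, the neighborhood of [3] has a locality gap of exactly 3, and the operations needed for this bound can be searched in polynomial time (Theorem 5.2). The weaker search `T-hunt` of [3] can stop at ratios approaching $11/3$.

The first result has two steps. We cut the instance into small clusters and route all traffic between clusters through a sparse set of *roots*. This gives a solution that pays $O(1)$ times the optimum inside the clusters and $L=O(\log(1/\epsilon))$ times the optimum outside them. A local search then removes the outside traffic. Each step multiplies a bound on the outside cost by $1-\tau$ and a bound on the remaining cost by $1+\tau$. The two bounds meet at $\sqrt L$.

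Several ingredients come from earlier work. Solving small pieces and joining them by a linear program is the approach of [7, 8, 13]. The reduction to $k$ hubs followed by a tree embedding appears in [2]. Our partition is that of [5], with local radii in the spirit of [1]. Acyclic transportation plans were used to analyze local search in [16], and were cut into small pieces at the price of a few facilities in [6]. Gradually replacing an expensive part of a solution is the idea behind relative greedy algorithms [17]. Our rounding uses extreme points in the manner of [4].

Section 2 sets up notation and proves two exchange lemmas. Section 3 constructs the starting solution, and section 4 improves it by local search. Section 5 treats $\infty$-CFL, and section 6 lists open problems.

## 2. Notation and preliminaries.

We are given a set $F$ of facilities with positive integer capacities $u_i$, a set $C$ of $n$ clients, and a metric $c$ on $F\cup C$. Distinct points may be at distance zero.

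1. In *capacitated $k$-median*, we open at most $k$ facilities and assign at most $u_i$ clients to each open facility $i$. We minimize the total distance. We assume that the instance is feasible and write $\mathrm{OPT}$ for its optimum. The version allowing several copies of a facility is the special case in which each facility is listed $k$ times.
2. In *$\infty$-CFL*, we may open any number of copies of $i$, each of capacity $u_i$ and cost $f_i$. We minimize the facility cost plus the service cost.

A real vector $\mu$ indexed by points is *balanced* if its coordinates sum to zero. Then $\|\mu\|$ denotes the minimum cost of transporting its positive part to its negative part. This is a seminorm. For a weighted graph $G$, we write $\|\mu\|_G$ for the same quantity under shortest-path distances.

Our vectors have a coordinate for each facility, and possibly for some auxiliary points. A vector $x$ is *admissible* if $0\le x_i\le u_i$ for each facility $i$; auxiliary coordinates may have any value. Let $|x|$ be the number of facilities with $x_i>0$, which we call *open*.

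A *load vector* is an admissible $\ell\in\mathbb R^F$ with sum $n$. Its cost is $\|r-\ell\|$, where $r$ is the indicator vector of $C$. By integrality of flows, the open facilities of $\ell$ admit an integral assignment of no greater cost. We fix an optimum integral load vector $\ell^*$.

The following lemma splits the difference of two solutions into small operations.

**Lemma 2.1.** *Let $x,x'$ be admissible vectors with equal sums that differ in $m$ coordinates, and let $t\ge1$ be an integer. In polynomial time we can write $x'-x=\sum_a\delta_a$, with at most $m$ terms having distinct supports, such that*

1. *each $\delta_a$ is balanced and has at most $2t$ nonzero coordinates, each with the same sign as in $x'-x$;*
2. *$\sum_a\|\delta_a\|\le\|x'-x\|$;*
3. *$\sum_a(|x+\delta_a|-|x|)\le|x'|-|x|+m/t$.*

*Proof.* Take an optimum transportation plan for $x'-x$ whose support is a forest, and root each tree. While a tree has at least $t$ edges, take a deepest vertex with at least $t$ edges below it. Each branch below this vertex has at most $t$ edges, so we can remove a set of branches with between $t$ and $2t-1$ edges in total. These form a piece. Any edges left at the end form one more piece.

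Let $\delta_a$ be the part of $x'-x$ transported on piece $a$. Properties 1 and 2 follow. The supports are distinct because two pieces share at most one vertex.

Let $d_e$ be the number of pieces containing vertex $e$. In a tree with $g$ edges and $q$ pieces, $\sum_e(d_e-1)=q-1\le g/t$. Over the whole forest this sum is therefore at most $m/t$.

Consider the left side of property 3. A facility $i$ open only in $x'$ contributes $d_i=1+(d_i-1)$. A facility open only in $x$ contributes $-1$ if $d_i=1$ and $0$ otherwise, hence at most $-1+(d_i-1)$. Other facilities contribute nothing. ∎

We shall often use the fact that a vertex of a box intersected with $D$ linear equations has at most $D$ coordinates strictly between their bounds.

**Lemma 2.2.** *Let $x,x'$ be admissible vectors with a single auxiliary coordinate $z$, and suppose $x$, $x'$, and a vector $\rho$ have equal sums. For $\theta\in[0,1]$ and an integer $t\ge1$, we can find in polynomial time an admissible $x''$ with the same sum such that*

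$$x''_z=(1-\theta)x_z+\theta x'_z,$$
$$\|\rho-x''\|\le3\big((1-\theta)\|\rho-x\|+\theta\|\rho-x'\|\big),$$
$$|x''|\le(1+1/t)\big((1-\theta)|x|+\theta|x'|\big)+7t.$$

*Proof.* By symmetry assume $\theta\le1/2$. Apply Lemma 2.1 and put $n_a=|x+\delta_a|-|x|$. Consider the vectors $y$ with entries in $[0,1]$ for which
$$\sum_a y_a\delta_a(z),\qquad\sum_a y_a\|\delta_a\|,\qquad\sum_a y_an_a$$
have the same values as at $y\equiv\theta$. Choose a vertex $y$ of this polytope; it has at most three fractional entries. Let $x''=x+\sum_a y_a\delta_a$.

Each coordinate of $x''$ lies between those of $x$ and $x'$, and $x''_z$ is as required. Moreover,
$$\|\rho-x''\|\le\|\rho-x\|+\theta\|x'-x\|\le(1+\theta)\|\rho-x\|+\theta\|\rho-x'\|,$$
and $1+\theta\le3(1-\theta)$.

A piece with $y_a=1$ changes the number of open facilities by at most $n_a$. A fractional piece changes it by at most $y_an_a+2t$. With $\bar a=(1-\theta)|x|+\theta|x'|$, we get $|x''|\le\bar a+\theta m/t+6t$. Finally, $\theta m\le\theta(|x|+|x'|+1)\le\bar a+1$. ∎

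## 3. A starting solution for capacitated k-median.

Fix $\epsilon\in(0,1/2]$. Let $t=\lceil8/\epsilon\rceil$, and let $M\ge42t/\epsilon$ be an integer.

**3.1. Hubs, clusters, and roots.** Ignore the capacities and run the single-swap algorithm of [3], which is a polynomial time 6 approximation for $k$-median. Place an auxiliary point, called a *hub*, at each distinct location it selects. Let $V$ be the set of hubs, so $|V|\le k$, and let $h(e)$ be the hub nearest to a point $e$. Then $\sum_{j\in C}c(j,h(j))\le6\,\mathrm{OPT}$.

For a client $j$ and a facility $i$ we have $c(i,h(i))\le c(i,h(j))$. Hence
$$c(j,h(j))+c(h(j),h(i))+c(h(i),i)\le4c(j,h(j))+3c(j,i).\tag{1}$$
Summed over an optimum assignment, the right side is at most $27\,\mathrm{OPT}$.

**Lemma 3.1.** *Suppose $|V|\ge M$. In polynomial time we can choose a set $Z$ of at most $k/M$ auxiliary points, called roots, a random partition of $V$ into clusters of fewer than $M$ hubs, and a root for each cluster, with the following property. Let $z(v)$ be the root of the cluster of $v$. Define the detour of $v,v'\in V$ to be*
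$$c(v,z(v))+c(z(v),z(v'))+c(z(v'),v')$$
*if they lie in different clusters, and zero otherwise. The expected detour is $O(\log M)\,c(v,v')$.*

*Proof.* Let $R(v)>0$ be the least radius for which the closed ball around $v$ contains at least $M$ hubs. Then $|R(v)-R(w)|\le c(v,w)$.

Scan the hubs in nondecreasing order of $R$. Place a root at $v$ if its ball shares no hub with the ball of an earlier root. This gives at most $k/M$ roots, and every hub $w$ has a root within distance $2R(w)$.

Choose $\beta$ uniformly from $[1/8,1/4]$ and order the hubs uniformly at random. Say that $w$ *reaches* $v$ if $c(v,w)\le\beta R(w)$. Each hub joins the cluster of the first hub that reaches it. The cluster of $w$ has fewer than $M$ hubs, and we give it a root within $2R(w)$ of $w$.

If $w$ reaches $v$ for some value of $\beta$, then
$$\tfrac34R(w)\le R(v)\le\tfrac54R(w),\qquad c(v,w)\le R(v)/3.$$
So fewer than $M$ hubs can reach $v$, and $c(v,z(v))\le3R(v)$. Writing $d=c(v,v')$, the detour is at most $6(R(v)+R(v'))+d$.

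List the fewer than $2M$ hubs that can reach $v$ or $v'$ in nondecreasing order of $\min\{c(v,w),c(v',w)\}/R(w)$. If $v$ and $v'$ are separated, then the first hub $w$ in the random order that reaches either of them reaches exactly one.

For the $s$th hub of the list to play this role, $\beta$ must fall in an interval of length at most $d/R(w)$. The hub must also precede the $s-1$ earlier hubs of the list in the random order. This has probability at most $8d/(sR(w))$, and when it happens $R(v)+R(v')\le\frac52R(w)+d$. The expected detour is thus at most $7d+120d\sum_{s<2M}1/s$. ∎

**3.2. Two auxiliary graphs.** We build a graph $G$ as follows. Every client and facility $e$ is joined to $h(e)$ by an edge of length $c(e,h(e))$. Every hub $v$ is joined to $z(v)$, and every two roots are joined; these are the *outer* edges. The remaining edges and lengths are chosen in one of two ways.

1. In the *tree graph*, outer edges have their true lengths. The hubs of each cluster are connected by a random tree from [9]. Such a tree can be sampled in polynomial time, shortens no distance, and stretches each distance by $O(\log M)$ in expectation.
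2. In the *discounted graph*, outer edges have their true lengths divided by $L=\lceil\ln M\rceil$. The hubs of each cluster form a clique with true lengths.

Route each client to its optimum facility through their two hubs. By (1) and Lemma 3.1,
$$\mathbb E\|r-\ell^*\|_G=\begin{cases}O(\log M)\cdot\mathrm{OPT}&\text{in the tree graph,}\\O(\mathrm{OPT})&\text{in the discounted graph.}\end{cases}\tag{2}$$
If $|V|<M$, we make $V$ a single cluster and omit the roots and outer edges. Then (2) still holds.

The *pool* $G_z$ is the subgraph formed by a root $z$, its clusters, and the clients and facilities attached to them. Every edge between two pools joins their roots. Let $r_z$ be the restriction of $r$ to $G_z$.

For integers $a$ and $q$, let $g_z(a,q)$ be the minimum of $\|r_z-x\|_{G_z}$ over admissible vectors $x$ on $z$ and the facilities of $G_z$ such that $r_z-x$ is balanced, $|x|\le a$, and $x_z=q$. Thus $q$ is the net demand exported by the pool. We keep only feasible entries with $a\le k$ and total facility load at most $n$.

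**Lemma 3.2.** *The entries $g_z(a,q)$, and vectors attaining them, can be computed in time $N^{O(1)}$ in the tree graph and $N^{O(M)}$ in the discounted graph. If $|V|<M$, we can minimize $\|r-\ell\|_G$ over load vectors with $|\ell|\le k$ within the same bounds.*

*Proof.* For a fixed set of open facilities, each problem is a minimum cost flow problem with integer data. So we may take all loads and edge flows to be integers of magnitude at most $n$.

For each hub, a knapsack dynamic program finds the cheapest way to send a given load from the hub to at most a given number of its facilities. In the discounted graph, we enumerate these two numbers for all hubs of a cluster and solve the remaining flow problem.

In the tree graph, we use dynamic programming up the tree. The state of a subtree records its number of open facilities, their total load, and the net flow on the edge to its parent. At each hub we also try every value of the flow on its outer edge.

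The clusters of a pool meet only at its root, so their costs add. A final dynamic program over the number of facilities and the total load combines them. ∎

**3.3. The analysis.**

**Lemma 3.3.** *In either graph, within the time bounds of Lemma 3.2, we can find a load vector $\ell$ with $|\ell|\le(1+\epsilon)k$ and $\|r-\ell\|_G\le9\|r-\ell^*\|_G$.*

*Proof.* By Lemma 3.2 we may assume $|V|\ge M$. We solve a linear program that chooses, for each root $z$, a probability distribution over the entries $(a,q)$. Write $\bar a_z,\bar q_z,\bar g_z$ for the means of $a$, $q$, and $g_z(a,q)$. The program is
$$\text{minimize }\ \sum_z\bar g_z+\|\bar q\|_G\qquad\text{subject to }\ \sum_z\bar a_z\le k,\quad\sum_z\bar q_z=0.$$
An optimum flow for $r-\ell^*$ splits into its parts inside the pools and its part between the roots. So the value of the program is at most $\|r-\ell^*\|_G$.

Keeping $\bar a_z$ and $\bar q_z$ fixed and not increasing $\bar g_z$, reduce each distribution to at most three entries. Apply Lemma 2.2 twice, in the metric of $G_z$, to combine the three vectors. The result $x^z$ has root coordinate exactly $\bar q_z$, and
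$$\|r_z-x^z\|_{G_z}\le9\bar g_z,\qquad|x^z|\le(1+3/t)\bar a_z+21t.$$

Let $\ell$ collect the facility coordinates of all the $x^z$. It has sum $n$, and $r-\ell=\sum_z(r_z-x^z)+\bar q$. This gives the cost bound. Also, $|\ell|\le(1+3/t)k+21tk/M\le(1+\epsilon)k$. ∎

The tree graph shortens no distance. Taking $M=\lceil42t/\epsilon\rceil$ and using (2), we obtain the following.

**Theorem 3.4.** *For metric $k$-median with arbitrary hard capacities and any $\epsilon\in(0,1/2]$, a randomized algorithm opens at most $(1+\epsilon)k$ facilities, respects all capacities, and has expected cost $O(\log(1/\epsilon))\cdot\mathrm{OPT}$. Its running time is polynomial and independent of $\epsilon$.*

## 4. Improving the solution by local search.

We now work with the discounted graph. If $|V|<M$, it has no outer edges, and Lemma 3.2 and (1) already give a constant ratio. So assume $|V|\ge M$.

**4.1. Applying many operations at once.** A step of our search makes many small changes simultaneously. It must preserve certain totals exactly, and nearly all of its changes must be made in full. The following lemma achieves both.

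**Lemma 4.1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $A$ be a matrix with entries in $[0,1]$ and at most $\sigma$ nonzero entries per column, where $\sigma\ge2$. Let $0<\gamma\le1/\sigma$. Let $y$ have entries in $[0,1/2]$ with sum $Y$, and suppose $Ay\le\gamma^4\mathbf 1$. Given $D\ge1$ linear functions, we can find in polynomial time a vector $y'$ with entries in $[0,1]$ such that*

1. *$Ay'\le\mathbf 1$;*
2. *each of the $D$ functions has the same value at $y'$ as at $y$;*
3. *at most $\kappa\sigma^3(D+\gamma Y)$ entries of $y'$ are fractional.*

*Proof.* The *weight* of a set of columns is the sum of their original $y$-values. The weight of a row is the weight of the columns that are nonzero in it. The row weights sum to at most $\sigma Y$. Call a row *light* if its weight is at most $\gamma$, *heavy* if it exceeds $1/\gamma$, and *medium* otherwise.

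The *protected* functions are the $D$ given ones, the sum of all entries, and the heavy rows of $A$. Their number is $D'\le D+1+\gamma\sigma Y$. We preserve their values throughout. The heavy rows therefore stay feasible, and we ignore them from now on.

Set aside every column with an entry greater than $\gamma^2$ in a medium row. There are at most $\sigma Y/\gamma$ medium rows. Since $Ay\le\gamma^4\mathbf 1$, each accounts for such columns of weight at most $\gamma^2$. So the weight set aside is at most $\gamma\sigma Y$.

*Stage 1.* A set of columns *fits* if their sum is at most 1 in every row. We maintain *selected* and *active* columns, which together fit. Both sets start empty.

While some untouched column that was not set aside fits together with them, make it active. Then move the active values to a vertex of the polytope given by the bounds $[0,1/2]$ and the protected functions. Discard the active columns of value 0, and reclassify those of value $1/2$ as selected.

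At the end, at most $D'$ columns are active and at most $2Y$ are selected. Put $n_0=2Y+D'$. Each untouched column that was not set aside fails to fit in some row, in which it is nonzero. There are two cases.

- The row is light. It then meets an active or selected column. There are at most $\sigma n_0$ such rows, each of weight at most $\gamma$.
- The row is medium. The active and selected columns then sum to more than $1-\gamma^2\ge1/2$ in it. Their entries in medium rows are at most $\gamma^2$, so there are at most $2\gamma^2\sigma n_0$ such rows, each of weight at most $1/\gamma$.

Call the untouched columns, including those set aside, *leftover*. Their weight is
$$Y_1\le\gamma\sigma Y+3\gamma\sigma n_0=O(D+\gamma\sigma Y).$$

*Stage 2.* Change only the leftover values. Move them to a vertex of the polytope in which they lie in $[0,1]$, contribute at most $1/2$ to each row, and preserve the protected functions. Their sum stays $Y_1$. So at most $2\sigma Y_1$ rows are tight, and at most $Y_1$ values equal 1. The number of nonzero leftover values is therefore
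$$n_1\le D'+(2\sigma+1)Y_1=O(\sigma(D+\gamma\sigma Y)).$$
Every row now has value at most $1/2+1/2$.

*Stage 3.* Change only the selected values. Move them to a vertex of the polytope in which they lie in $[0,1]$, preserve the protected functions, and preserve the at most $\sigma n_1$ rows that meet a nonzero leftover column. Every other row stays at most 1, because the active and selected columns fit. At most $D'+\sigma n_1$ selected values are now fractional.

In total at most $2D'+(\sigma+1)n_1=O(\sigma^3(D+\gamma Y))$ entries are fractional. ∎

We fix the parameters
$$\gamma=\frac1{\lceil16\kappa(2t)^4/\epsilon\rceil},\qquad\tau=\gamma^4,\qquad M=\gamma^{-5}.$$
Thus $42t/\epsilon\le M\le\mathrm{poly}(1/\epsilon)$ and $L=O(\log(1/\epsilon))$.

**4.2. A local search procedure.** A *state* is a vector $x=\ell+b$, where $\ell$ is a load vector and $b$ is a balanced vector on the hubs. We think of $b_v$ as the net demand that $v$ sends to its root. Define a vector $\bar b$ on the roots by $\bar b_z=\sum_{v:z(v)=z}b_v$, and let
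$$\Phi(b)=\sum_{v\in V}c(v,z(v))\,|b_v|+\|\bar b\|.$$
Unsubscripted norms always refer to the true metric. Routing $b$ through the roots shows that
$$\|b\|\le\Phi(b).\tag{3}$$

Let $\ell^0$ be given by Lemma 3.3, and put $W=\|r-\ell^0\|_G$. By (2), $\mathbb EW=O(\mathrm{OPT})$. In a flow attaining $W$, let $b^0_v$ be the net flow from $v$ to $z(v)$. The initial state is $x^0=\ell^0+b^0$. The edges that are not outer route $r-x^0$, and the edges between roots route $\bar b^0$. Hence $b^0$ is balanced, and
$$\|x^0-\ell^*\|\le W+\mathrm{OPT},\qquad\Phi(b^0)\le LW.\tag{4}$$

At a state $x=\ell+b$, the *range* of facility $i$ is $[0,u_i]$, and the range of hub $v$ is the interval between $0$ and $b_v$.

A *type* $P$ consists of a set $E_P\subseteq F\cup V$ of at most $2t$ points and a subset $K_P\subseteq E_P$ of open facilities. An *operation* of type $P$ is a balanced vector $\delta$ supported in $E_P$ such that every coordinate of $x+\delta$ is in its range, and $x+\delta$ vanishes on $K_P$. Let
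$$n_P=|\{i\in E_P\cap F:\ell_i=0\}|-|K_P|.$$
This bounds the change in the number of open facilities.

The *usage* $a_e(\delta)\in[0,1]$ of a coordinate $e$ is $|\delta_e|$ divided by the distance from $x_e$ to the end of its range in the direction of $\delta_e$. It is zero if $\delta_e=0$.

We choose an operation $\delta_P$ and a weight $y_P\in[0,1]$ for each type so as to
$$\begin{aligned}\text{minimize}\quad&\sum_Py_P\|\delta_P\|\\
\text{subject to}\quad&\sum_Py_P\,a_e(\delta_P)\le1&&(e\in F\cup V),\\
&\sum_Py_P\,\delta_P(v)=-b_v&&(v\in V),\\
&\sum_Py_P\,n_P\le k-|\ell|+4k/t,\qquad\sum_Py_P\le4k.\end{aligned}\tag{5}$$
Types of weight zero are ignored. The norm and the usages are polyhedral, convex, and positively homogeneous. So (5) is a linear program of size $N^{O(t)}$ in the variables $y_P$ and $y_P\delta_P$, together with auxiliary variables for the norms and usages.

A *step* solves (5) and applies Lemma 4.1 to the vector $\tau y$ and the matrix $A_{eP}=a_e(\delta_P)$, with $\sigma=2t$. The preserved linear functions are those whose coefficients for $P$ are
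$$\|\delta_P\|,\qquad n_P,\qquad\sum_vc(v,z(v))\,|\delta_P(v)|,\qquad\sum_{v:z(v)=z}\delta_P(v)\quad(z\in Z).\tag{6}$$
With $y'$ from the lemma, the new state is $x'=x+\sum_Py'_P\delta_P$.

The algorithm starts at $x^0$ and makes $J$ steps, where $J$ is the least integer with $(1+\tau)^J\ge\sqrt L$. It opens the facilities of the final load vector and computes an optimum assignment to them.

**4.3. The analysis.**

**Lemma 4.2.** *If $|\ell|\le2k$, then (5) is feasible and has value at most $\|x-\ell^*\|$.*

*Proof.* The vectors $x$ and $\ell^*$ both have sum $n$, and they differ in at most $|\ell|+k+|V|\le4k$ coordinates. Apply Lemma 2.1 to them. Each piece is an operation, whose type consists of its support and the facilities it closes. These types are distinct, and we give each of them weight 1.

The pieces agree in sign and add up to $\ell^*-x$, and $\ell^*$ lies in all the ranges. This gives the first two families of constraints. The last two constraints and the bound on the value follow from Lemma 2.1. ∎

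**Lemma 4.3.** *If $|\ell|\le(1+\epsilon)k$, a step produces a state $x'=\ell'+b'$ with*
$$\Phi(b')=(1-\tau)\Phi(b),\qquad\|x'-\ell^*\|\le(1+\tau)\|x-\ell^*\|,\qquad|\ell'|\le(1+\epsilon)k.$$

*Proof.* Since $Ay'\le\mathbf 1$, every coordinate of $x'$ lies in its range. The last functions in (6), together with the equations in (5), give $\bar b'=(1-\tau)\bar b$. In particular $b'$ is balanced. Every operation is balanced, so $\ell'$ has sum $n$ and $x'$ is a state.

All operations move $b_v$ towards zero, so $|b'_v|=|b_v|-\sum_Py'_P|\delta_P(v)|$. The third function in (6) now shows that the first term of $\Phi$ is also multiplied by $1-\tau$. This proves the first claim.

The first function in (6) and Lemma 4.2 give
$$\|x'-x\|\le\sum_Py'_P\|\delta_P\|=\tau\sum_Py_P\|\delta_P\|\le\tau\|x-\ell^*\|,$$
which proves the second claim.

If $y'_P=1$, then $\delta_P$ has usage 1 on each facility of $K_P$. No other applied operation changes these facilities, so they are closed. A fractionally applied operation opens at most $y'_Pn_P+2t$ facilities.

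There are $|Z|+3\le4k/M=4\gamma\tau k$ functions in (6), and the entries of $\tau y$ sum to at most $4\tau k$. By Lemma 4.1, at most $8\kappa(2t)^3\gamma\tau k$ operations are fractional. Therefore
$$|\ell'|\le|\ell|+\tau\Big(k-|\ell|+\frac{4k}t\Big)+8\kappa(2t)^4\gamma\tau k\le(1-\tau)|\ell|+\tau(1+\epsilon)k.$$
This proves the third claim. ∎

**Theorem 4.4.** *For metric $k$-median with arbitrary hard capacities and any $\epsilon\in(0,1/2]$, a randomized algorithm opens at most $(1+\epsilon)k$ facilities, respects all capacities, and has expected cost $O(\sqrt{\log(1/\epsilon)})\cdot\mathrm{OPT}$. Its running time is $N^{\mathrm{poly}(1/\epsilon)}$.*

*Proof.* Let $x=\ell+b$ be the final state. By Lemma 4.3, $|\ell|\le(1+\epsilon)k$. We have $(1+\tau)^J\le2\sqrt L$ and $(1-\tau)^J\le(1+\tau)^{-J}\le1/\sqrt L$. By (3), (4), and Lemma 4.3,
$$\|r-\ell\|\le\|r-\ell^*\|+\|\ell^*-x\|+\|b\|\le\mathrm{OPT}+2\sqrt L\,(W+\mathrm{OPT})+\sqrt L\,W.$$
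The expectation of the right side is $O(\sqrt L)\cdot\mathrm{OPT}$.

The starting solution takes time $N^{O(M)}$. There are $\mathrm{poly}(1/\epsilon)$ steps. Each computes vertices of polytopes with $N^{O(t)}$ variables and constraints, and so multiplies the bit length of the state by at most $N^{O(t)}$. ∎

## 5. The capacitated facility location problem.

**5.1. A local search procedure.** For $\infty$-CFL, Arya et al. [3] define the neighborhood of a multiset $S$ of facilities by
$$\mathcal B(S)=\{S+s':s'\in F\}\cup\{S-T+l\cdot\{s'\}:s'\in F,\ T\subseteq S,\ l\ge1,\ l\,u_{s'}\ge|N_S(T)|\}.$$
Here $N_S(T)$ is the set of clients served by $T$ in a fixed optimum assignment to $S$. Their procedure `T-hunt` evaluates the second operation by moving only the clients of $T$.

We also use the spare room in the new copies. A *filling operation* opens $l$ copies of $s'$ and drops $T$. It moves the clients of $T$, and any other clients that fit, to the new copies. Its result lies in $\mathcal B(S)$.

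For fixed $s'$ and $l\le n+1$, the best filling operation is found by dynamic programming over the number of clients moved. Each $s\in S$ either closes and gives up all its clients, or stays open and gives up some number of the clients that gain most.

**5.2. The analysis.** Suppose no filling operation improves $S$. Let $O$ be an optimum solution, with each copy treated as a separate facility. Let $S_j$ and $O_j$ be the service costs of client $j$, and let $cost_f$ and $cost_s$ denote facility and service costs.

Adding $o\in O$ and moving $N_O(o)$ to it gives $f_o\ge\sum_{j\in N_O(o)}(S_j-O_j)$. As in [3, 11], summing yields
$$cost_s(S)\le cost_f(O)+cost_s(O).\tag{7}$$

**Lemma 5.1 (facility cost).** $cost_f(S)\le2\,cost_f(O)+2\,cost_s(O)$.

*Proof.* Following [3], put each $s\in S$ in a set $T_o$, where $o\in O$ minimizes $c_{so}+f_o/u_o$. Let $R_o=\sum_{s\in T_o}|N_S(s)|(c_{so}+f_o/u_o)$. For a client $j\in N_S(s)\cap N_O(o')$, the minimum is at most $S_j+O_j+f_{o'}/u_{o'}$. Hence
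$$\sum_oR_o\le cost_s(S)+cost_s(O)+cost_f(O).\tag{8}$$

Fix $o$. Let $m=|N_S(T_o)|$, $l=\lfloor m/u_o\rfloor+1$, and $\theta=l-m/u_o\in(0,1]$. Let $Q=N_O(o)\setminus N_S(T_o)$ and $\Gamma=\sum_{j\in Q}(S_j-O_j)$.

After $l$ copies of $o$ take the clients of $T_o$, they have $\theta u_o$ free places. Pad the gains $S_j-O_j$, $j\in Q$, with zeros to a list of length $u_o$. The largest $\theta u_o$ entries sum to at least $\theta\Gamma$. Filling the free places with the corresponding clients gives
$$l f_o-cost_f(T_o)+\sum_{j\in N_S(T_o)}(c_{jo}-S_j)-\theta\Gamma\ge0.$$
Adding one copy of $o$ and moving $Q$ to it gives $f_o-\Gamma\ge0$. Add $1-\theta$ times this inequality to the previous one:
$$cost_f(T_o)\le f_o+\frac{m f_o}{u_o}+\sum_{j\in N_S(T_o)}(c_{jo}-S_j)-\Gamma.$$

For $j\in N_S(s)$ with $s\in T_o$, we have $c_{jo}-S_j\le c_{so}$. If also $j\in N_O(o)$, we use instead $c_{jo}-S_j\le c_{so}+O_j-S_j$. Thus
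$$cost_f(T_o)\le f_o+R_o+\sum_{j\in N_O(o)}(O_j-S_j).$$
Sum over $o$ and apply (8). The terms in $cost_s(S)$ cancel, which proves the lemma. ∎

Lemma 5.1 and (7) give $cost(S)\le3\,cost(O)$. Arya et al. [3, sections 4.3 and 5.2] exhibit local optima of $\mathcal B$ whose ratio tends to 3.

**Theorem 5.2.** *For metric $\infty$-CFL, the locality gap of $\mathcal B$ is exactly 3. The upper bound holds for every solution that no filling operation improves, and this condition can be tested in polynomial time.*

The interest of this theorem is in the locality gap, since a 2 approximation is known by other methods [14].

**5.3. An example.** The spare room is needed. Take a star with $m\ge3$ leaves and edges of length 3. Leaf $i$ holds three clients, a facility $o_i$ of capacity 3, and a facility $s_i$ of capacity 1. Each of these facilities costs 6. The center holds a facility $s$ of capacity $2m$ and cost $10m-16$.

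Opening all the $o_i$ costs $6m$, while $S=\{s,s_1,\dots,s_m\}$ costs $22m-16$. A single addition at a leaf saves at most 6, and one at the center saves nothing. We check that `T-hunt` finds no improvement either.

1. Suppose the new copies are at leaf 1 and $s\notin T$. Dropping $s_i$ for $i\ne1$ saves 6 and adds 6 in distance. Dropping $s_1$ only pays for the first new copy.
2. Suppose the new copies are at leaf 1 and $s\in T$. They cost at least 2 per client. The clients of $s$ then add at least $4m+(6m-12)$. Dropping $s_1$ recovers at most 4, and the other $s_i$ recover nothing. The total is at least the cost of $s$.
3. Suppose the new copies are at the center. Dropping any $s_i$ requires an additional copy of $s$, and all the $s_i$ together save at most $3m\le10m-16$.

So the search based on `T-hunt` can stop at ratios approaching $11/3$.

## 6. Conclusions and open problems.

With $(1+\epsilon)k$ facilities, $k$-median with arbitrary hard capacities can be approximated within $O(\sqrt{\log(1/\epsilon)})$ for every fixed $\epsilon$. We have not obtained a ratio independent of $\epsilon$. Because of its running time, Theorem 4.4 also does not improve the $O(\log k)$ ratio for exactly $k$ facilities.

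The square root comes from the factor $1+\tau$ in Lemma 4.3. If a step could be made to increase $\|x-\ell^*\|$ by only $O(\tau\,\mathrm{OPT})$, the same argument would give $O(\log\log(1/\epsilon))$.

For $\infty$-CFL, the locality gap of the full neighborhood is 3. The worst ratio of the weaker `T-hunt` search lies between $11/3$ and 4, and its exact value remains open.
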